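# How special are circles? The number of constraints needed to keep rotating shapes apart

Claude

*Autonomous unpublished manuscript*

**Abstract** Jones's QP-Nest algorithm nests freely rotating polygons by forbidding overlap between inscribed circles. We ask whether other constraints in the same variables can do better. For any two fixed polygons, we find the order of the least number of valid polynomial inequalities, in the translations and the sines and cosines of the rotation angles, that force the penetration below τ. As τ → 0, this number is Θ(τ^(−1/2)) in degree two, Θ(τ^(−1/3)) in degree three, and Θ(log²(1/τ)) in every fixed degree from four on. Circles attain the first bound, so they are optimal among quadratic constraints up to a constant factor. Adding inscribed ellipses attains the last. This gives a version of QP-Nest that solves quadratic programs with 23 variables per shape and, on any fixed instance, stops after O(log²(1/τ)) iterations. Finally, for two convex polytopes in dimension n ≥ 2, placed by rotation matrices and translations, polylogarithmically many inequalities of a fixed degree suffice if and only if that degree is at least 2n.

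**Keywords** Nesting · Irregular shape · Inscribed circle · Inscribed ellipse · Valid inequality · Quadratic programming · Rotation · Rate of convergence

## 1 Introduction

Parts to be cut from a roll of material must be laid out without overlap, using as little of the roll as possible. To prove that a layout is nearly optimal, one must describe non-overlap in a form that a global solver accepts. When the parts may rotate freely, this is the main difficulty.

Most exact models add variables for each pair of parts. Kallrath [10] and Peralta, Andretta and Oliveira [12] use separating lines, and Berthold et al. [2] use Farkas multipliers. Cherri, Cherri and Soler [6] give a mixed-integer quadratic model. Phi-functions [5] avoid extra variables but contain maxima and minima.

Jones [9] takes a different route. His algorithm, QP-Nest, gives each part four variables: two translations, and the cosine and sine of its angle. It requires that circles inscribed in different parts do not overlap, which costs one quadratic inequality per pair of circles. New circles are added wherever the parts still overlap. Wang, Hanselman and Gounaris [15] later built a specialized branch-and-bound method on this relaxation.

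Jones proves convergence by an area argument. Made quantitative, it shows that the penetration falls below τ within $O(\tau^{-2})$ iterations, and we know of no better published bound. He also asks what is special about circles. After comparing them with separating lines, he suggests that no other approximation is as efficient.

We test this suggestion against all polynomial competitors. Let $M_d(\tau)$ be the least number of inequalities of degree at most $d$, in the eight variables of two parts, that admit every non-overlapping placement and exclude every placement with penetration τ or more. For every pair of polygons, we will prove the following orders of growth as τ → 0.

| Degree $d$ | Order of $M_d(\tau)$ | Attained by |
|---|---|---|
| 2 | $\tau^{-1/2}$ | inscribed circles |
| 3 | $\tau^{-1/3}$ | ellipses that follow a part through a small angle |
| any fixed $d\ge4$ | $\log^2(1/\tau)$ | inscribed circles and ellipses |

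Thus Jones is right as far as quadratic constraints in his variables are concerned. However, the ellipse constraints become quadratic once a fixed number of variables is added to each part. They keep the advantages he claims for circles, and they lead to a polylogarithmic iteration bound. Jones also proposes using spheres for solid parts. For convex polyhedra in space, we show that a polylogarithmic count first becomes possible in degree six.

The closest earlier results concern a single shape that does not move. Phillips et al. [13] study how to fill a polygon with overlapping circles. Eisenbrand, Hähnle and Niemeier [7] cover a slightly shrunken $n$-cube with $O(\log^n(1/\tau))$ ellipsoids contained in the cube, and we borrow their geometric subdivision. That a corner is hard to describe by the sign of one polynomial is familiar from real algebraic geometry [1] and from work on intersections of halfspaces [14]. The exponent 1/3 and the degree threshold have a different source, namely the rotation of the parts.

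We begin with an example, and then give the modified algorithm and prove its convergence. After that we establish the table and turn to higher dimensions. Three technical proofs are deferred to the Appendix.

## 2 A simple problem

Consider two unit squares on a roll of width 3/2. The optimal length is 2, because two unit squares do not fit in any square of side less than 2 [8]. To prove a lower bound above $2-\epsilon$, for small $\epsilon$, a relaxation must exclude all the placements

$$A=[0,1]^2,\qquad B=A+(1-\epsilon,\,y),\qquad 0\le y\le 1/2 .$$

A pair of inscribed circles excludes an open disc of translations of $B$. This disc has radius at most 1 and lies in $[-1,1]^2$, so it excludes an interval of values $y$ of length at most $2\sqrt{2\epsilon}$. Hence at least $1/(4\sqrt{2\epsilon})$ pairs are needed. QP-Nest adds one circle to each square per iteration, so from any fixed start it needs $\Omega(\epsilon^{-1/4})$ iterations.

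Now inscribe in $A$ the ellipse with center $(1-\epsilon,1/2)$, horizontal semi-axis $\epsilon$ and vertical semi-axis $1/2$. Keeping the lower left corner of $B$ out of this one ellipse excludes all the placements above with $y>0$. The catch is that a thin ellipse must turn when $A$ turns, and this raises the degree of the constraint.

## 3 The algorithm with ellipses

A *polygon* is a compact region bounded by finitely many disjoint simple polygonal curves. It may be nonconvex and have holes. A *placement* moves a point $a$ of the polygon from its reference position to $Ra+t$, where

$$R=\begin{pmatrix}c&-s\\ s&c\end{pmatrix},\qquad c^2+s^2=1,\qquad t=(h,v).$$

Two placed shapes *overlap* if their interiors meet. As in [9], their *penetration* is the largest radius of a disc that is centered in one shape and contained in the other, or zero if there is none.

**Definition 1** A *cut* for shapes $A$ and $B$ is a real polynomial $f$ in their placement variables such that $f\ge0$ at every non-overlapping placement. It *removes* the placements where $f<0$. The number $M_d(\tau)$ is the least number of cuts of degree at most $d$ that together remove all placements with penetration at least τ. It is infinite if no finite family does so.

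Moving the reference position of a shape changes its variables linearly, and so does not affect $M_d$. Throughout, τ is small, and $C$ denotes a positive constant that may change from line to line. Constants may depend on the shapes and on $d$, but not on τ or on the cuts.

Triangulate each polygon. Let $D$ bound the diameters of the polygons, and let ρ and φ be the smallest inradius and the smallest angle of any triangle. The following two lemmas are proved in the Appendix.

**Lemma 1** (i) *If two polygons have penetration at least τ, then some triangle of one and some triangle of the other have a common disc of radius $\tau/C$.*

(ii) *Let $S,T\subset\mathbb R^n$ be convex bodies with inradii at least ρ and diameters at most $D$. If the Minkowski difference $S-T$ contains the ball of radius δ about the origin, then $S\cap T$ contains a ball of radius $\rho\delta/(2D)$.*

**Lemma 2** *Let triangles $S$ and $T$ overlap, and let $r$ be the inradius of $S\cap T$. Then at least one of the following holds, with $K$ depending only on $D/\rho$ and φ.*

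(a) *A vertex of one triangle lies in the other, at distance at least $r$ from its boundary.*

(b) *$S\cap T$ contains a disc of radius $r$ whose center is within $Kr$ of a vertex of $S$ and within $Kr$ of a vertex of $T$.*

In case (b) we do what QP-Nest does. We attach a copy of the disc to each shape and require that the two copies do not overlap. We call such a constraint a *circle cut*.

In case (a), suppose that a vertex $b$ of shape $B$ lies at a point $p$ of a triangle $S$ of shape $A$. Let $\eta\le\xi$ be the two smallest distances from $p$ to the side lines of $S$. Attach to $S$ positively oriented orthonormal coordinates $(X,Y)$, centered at $p$, in which the nearest side line is $Y=-\eta$. Then

$$X^2+Y^2<\xi^2\ \text{ and }\ Y>-\eta\quad\Longrightarrow\quad (X,Y)\in\operatorname{int}S. \tag{1}$$

In any other placement, let $(X,Y)$ denote the coordinates of $b$ in this attached frame. By (1), non-overlap implies the *ellipse cut*

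$$X^2/\xi^2+Y^2/\eta^2-1\ \ge\ 0. \tag{2}$$

Both $X$ and $Y$ are affine functions of $R_A^{\mathsf T}(R_Bb+t_B-t_A)$, so (2) has degree four.

To make (2) quadratic, give each shape two more variables $(h',v')=-R^{\mathsf T}t$. Each term of (2) is then a monomial of degree at most two in $(c,s,h',v')$ of $A$, times a monomial of degree at most two in $(c,s,h,v)$ of $B$. For one shape, these two lists have 17 distinct quadratic monomials, and we give each its own variable. This makes 23 variables per shape, tied together by quadratic equations. Every ellipse cut is now a single bilinear inequality.

**Algorithm QP-Nest with ellipses**

1. Choose τ > 0. Set up the problem of minimizing the length $L$, subject to the $N$ shapes lying on the roll and $L\le L_0$, where $L_0$ is the length of a known nest. Include the equations above, for a total of $23N+1$ variables.
2. Solve the current quadratically constrained program to global optimality.
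3. If every penetration is less than τ, stop.
4. Among pairs of triangles from different shapes, find one whose intersection has the largest inradius. If case (a) of Lemma 2 holds, add the ellipse cut. Otherwise add the circle cut from case (b). Go to Step 2.

## 4 Convergence

Each cut removes the current solution, but how much more does it remove? We will sort the outcomes of Step 4 into a few *types*, so that a cut removes every placement of the type that produced it. By Lemma 1(i), the inradius found in Step 4 is at least $\sigma=\tau/C$.

**Theorem 1** *For $\tau\le1/2$, the algorithm stops within $CN^2\log^2(1/\tau)$ iterations. Here $C$ depends only on $D$, ρ, φ and the largest number of triangles in a shape. On any fixed instance, a suitable choice of τ gives a lower bound within $\epsilon$ of the optimal length after $O(\log^2(1/\epsilon))$ iterations.*

*Proof* Consider case (a) first. For $p\in\operatorname{int}S$, let $\mathrm{Box}(p)$ be the rectangle $|X|\le\xi/10$, $|Y|\le\eta/10$. The cut (2) removes every placement with $b\in\mathrm{Box}(p)$.

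Take the points of $S$ with $\eta\ge\sigma$. Group them by their nearest and second nearest side lines, and by the powers of two $\eta_0,\xi_0$ for which

$$\eta_0\le\eta<2\eta_0,\qquad \xi_0\le\xi<2\xi_0 .$$

These powers satisfy

$$\sigma/2\le\eta_0\le\xi_0\le D. \tag{3}$$

A group lies within $4\xi_0/\sin\varphi$ of a vertex of $S$. It also lies in a strip of width $\eta_0$ parallel to the nearest side. A grid of rectangles of size $\xi_0/10$ by $\eta_0/10$ therefore splits it into $O(1)$ *cells*, and each cell is contained in $\mathrm{Box}(p)$ for every one of its points $p$.

The type records $S$, $b$ and the cell containing $b$. By (3), there are $O(\log^2(1/\tau))$ such types for each pair of shapes.

In case (b), let δ be the power of two with $\delta\le r<2\delta$. Attach a square grid of side $\delta/2$ to each triangle. The type records $S$, $T$, δ and the two grid squares containing the center of the disc. By Lemma 2, only $O(1)$ squares can occur for each δ, so there are $O(\log(1/\tau))$ such types.

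In a second placement of the same type, the center of the new disc is within $\delta/\sqrt2<r$ of the centers of both attached circles. These circles therefore overlap, and the placement is removed. Thus no type of either kind occurs twice, which proves the first claim.

For the second claim, let $L^*$ be the optimal length. The feasible set in Step 1 is compact and semialgebraic. On it, let $r$ be the largest inradius considered in Step 4, with $r=0$ when nothing overlaps. The functions $r$ and $\max(L^*-L,0)$ are continuous and semialgebraic, and the second vanishes wherever the first does. Łojasiewicz's inequality [3, Sect. 2.6] then gives $L^*-L\le Cr^\kappa$, for some $C,\kappa>0$ depending on the instance.

At termination $r<\tau$. Also $L\le L^*$, because all the cuts are valid. Taking $\tau=(\epsilon/C)^{1/\kappa}$ completes the proof. □

For the two squares of Sect. 2, this replaces at least order $\epsilon^{-1/4}$ iterations by at most order $\log^2(1/\epsilon)$.

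## 5 Number of cuts

Could cleverer constraints of degree two or three achieve the same saving? They cannot.

**Theorem 2** *For any two fixed polygons, as τ → 0,*

$$M_2(\tau)=\Theta(\tau^{-1/2}),\qquad M_3(\tau)=\Theta(\tau^{-1/3}),\qquad M_d(\tau)=\Theta(\log^2(1/\tau))\ \text{ for fixed } d\ge4 .$$

*The bound for $d=2$ is attained by circle cuts alone.*

The proof occupies the rest of this section.

### 5.1 Upper bounds

For $d\ge4$, take one cut of each type from Sect. 4. For $d=2$ and $d=3$, keep the $O(\log(1/\tau))$ circle cuts of case (b), and replace each ellipse cut as follows.

Put $k=\xi/\eta\ge1$. We will remove all placements with $b\in\mathrm{Box}(p)$ using $O(k^{1/d})$ cuts of degree $d$. This suffices, because the sum of $(\xi_0/\eta_0)^{1/d}$ over the powers of two in (3) is $O(\tau^{-1/d})$.

*Degree two.* Consider the circles of radius $\xi/4$ centered at $(X_0,\ \xi/4-\eta/5)$, with $|X_0|\le\xi/10$. By (1), they lie in $S$. A point of the box has height $z=Y+\eta/5\in[\eta/10,\,3\eta/10]$ above their lowest points. It is interior to such a circle when

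$$(X-X_0)^2<z(\xi/2-z).$$

The right side is at least $\xi\eta/50$. Spacing the values $X_0$ at most $\sqrt{\xi\eta}/8$ apart, we cover the closed box with $O(\sqrt k)$ open discs. By compactness they also cover a neighborhood of the box. Pair each of them with one sufficiently small circle inscribed in $B$ close to $b$.

*Degree three.* We imitate a turning ellipse by using half angles. Choose a fixed orthonormal frame on the roll, and let $\theta\in[-\pi,\pi]$ be the angle from it to the frame attached to $S$. Let $w=(w_1,w_2)$ be the vector from the placed point $p$ to the placed vertex $b$, written in the fixed frame. Then $w$, $\cos\theta$ and $\sin\theta$ are linear in the placement variables. Put

$$u=\sin(\theta/2),\qquad Z=-2w_1\sin(\theta/2)+w_2\cos(\theta/2).$$

Although $Z$ is not a polynomial, its square is a cubic:

$$Z^2=2(1-\cos\theta)\,w_1^2-2\sin\theta\;w_1w_2+\tfrac12(1+\cos\theta)\,w_2^2 .$$

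Substituting $w_1=X\cos\theta-Y\sin\theta$ and $w_2=X\sin\theta+Y\cos\theta$ gives

$$Z=2u^3X+\gamma Y,\qquad \gamma=(1+2u^2)\cos(\theta/2). \tag{4}$$

Since $\gamma^2=1+3u^2-4u^6$, we have $1\le\gamma\le\sqrt2$ when $u^2\le1/2$. The point of (4) is that $X$ enters only at third order in the angle. Using $u^2=(1-\cos\theta)/2$, define the cubic

$$f=\frac{|w|^2}{\xi^2}+\frac{4Z^2}{\eta^2}+(4k)^{2/3}u^2-1 .$$

If $f<0$, then $|w|<\xi$, $|Z|<\eta/2$ and $|u|^3<1/(4k)$. In particular $u^2<1/2$, and (4) gives $|Y|<\eta$. By (1), the shapes overlap. So $f$ is a cut.

Conversely, suppose $b\in\mathrm{Box}(p)$ and $|\theta|\le2(32k)^{-1/3}$. Then $|u|^3\le1/(32k)$, and (4) gives $|Z|<0.15\,\eta$. Hence

$$f\le0.02+0.09+0.25-1<0.$$

Thus $O(k^{1/3})$ choices of the fixed frame handle all orientations.

### 5.2 A family of test placements

For the lower bounds, we bring two corners together and rotate the shapes as one body.

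Choose a unit vector $e$ such that $a\cdot e$ has a unique maximizer on $A$ and $b\cdot e$ has a unique minimizer on $B$. Move both of these vertices to the origin. Then $a\cdot e\le-|a|/C$ on $A$ and $b\cdot e\ge|b|/C$ on $B$. So $a-b=w$ forces $|a|+|b|\le C|w|$.

For small $w$, therefore, $A$ overlaps $B+w$ exactly when $w\in\operatorname{int}(S_0-T_0)$, where $S_0$ and $T_0$ are small corner triangles of $A$ and $B$. The convex polygon $S_0-T_0$ has a vertex at the origin. Let $e_1,e_2$ be sufficiently short vectors along its two sides there, and consider the placements

$$R_\theta A,\qquad R_\theta(B+xe_1+ye_2),\qquad |x|,|y|\le3 . \tag{5}$$

These overlap exactly when $x>0$ and $y>0$. By Lemma 1(ii), there is $\tau'=C\tau$ such that the penetration is at least τ whenever $x,y\in[\tau',2]$.

On (5), a cut of degree at most $d$ becomes a polynomial $g_\theta(x,y)$ of degree at most $d$. Its coefficients are trigonometric polynomials in θ of degree at most $d$. Each $g_\theta$ is *admissible*, meaning that it is nonnegative on the part of $[-3,3]^2$ outside the open positive quadrant.

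Write $g^0(x)=g(x,0)$, and let $\|g\|$ be the largest absolute value of a coefficient of $g$. The next lemma, proved in the Appendix, says that a cut can follow a side closely only if it nearly vanishes on that side.

**Lemma 3** *If $g$ is admissible, $\deg g\le3$ and $g^0\ne0$, then the set of $x\in[1,2]$ with $g(x,\tau')<0$ has measure at most $C\tau^{1/2}\,(\|g\|/\|g^0\|)^{1/4}$.*

We also need a standard estimate. Let $\Phi\neq0$ be a trigonometric polynomial of degree at most $m$, and put $\omega(\theta)=|\Phi(\theta)|/\max|\Phi|$. Then

$$\operatorname{meas}\{\theta\in[0,2\pi]:\ \omega(\theta)\le\delta\}\le C\delta^{1/(2m)}. \tag{6}$$

Indeed, factoring Φ gives $\omega\ge\prod_j|e^{i\theta}-z_j|/(1+|z_j|)$, with at most $2m$ factors. If $\omega\le\delta<1$, then some factor is at most $\delta^{1/(2m)}$. This confines θ to one of at most $2m$ arcs of the stated length.

Finally, the following lemma measures the degree needed to vanish doubly on a turning line. We state it in any dimension for later use.

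**Lemma 4** *Let $\nu(c,s)$ be a vector of $n$ real homogeneous polynomials of degree $m$ with no common zero in $\mathbb C^2\setminus\{0\}$. Let $P(c,s,t)$ be a polynomial of degree $d$, where $t\in\mathbb R^n$. Suppose that $P(c,s,\cdot)$ is divisible by $(\nu(c,s)\cdot t)^2$ at every point of the unit circle, and is nonzero at some such point. Then $d\ge2m+2$.*

*Proof* Substitute $c=(z+z^{-1})/2$ and $s=(z-z^{-1})/(2i)$. The coefficients of the linear form $\ell=\nu\cdot t$ have no common zero $z\neq0$. Hence $\ell$ is primitive over the principal ideal domain $\mathbb C[z,z^{-1}]$.

After the substitution, let $P_j$ be a nonzero homogeneous part of $P$, of degree $j$ in $t$. It is divisible by $\ell^2$ for every $z$ on the unit circle, so $j\ge2$. Its remainder on division by $\ell^2$ over $\mathbb C(z)$ vanishes for infinitely many $z$, and hence is zero. By Gauss's lemma, $\ell^2$ divides $P_j$ in $\mathbb C[z,z^{-1}][t]$.

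Call the difference between the highest and lowest exponents of $z$ the *spread*. Spreads add under multiplication. The coefficients of $z^{\pm m}$ in $\ell$ are $\nu(1/2,\pm1/(2i))\cdot t\neq0$, so $\ell^2$ has spread $4m$. The spread of $P_j$ is at most $2(d-j)$. Therefore $d\ge2m+j\ge2m+2$. □

### 5.3 Degrees two and three

The cuts must remove all the placements (5) with $y=\tau'$ and $(\theta,x)\in[0,2\pi]\times[1,2]$. We show that one cut of degree $d\in\{2,3\}$ removes an area of at most $C\tau^{1/d}$ from this rectangle.

*Degree two.* An admissible affine function with $g^0=0$ is a multiple of $y$, and so must be zero. Admissible quadratics form a closed cone, so by compactness they all satisfy

$$\|g\|\le C\big(\|g^0\|+\|\text{quadratic part of }g\|\big). \tag{7}$$

Let $Q$ be the part of the cut that is quadratic in $t_B$. Its coefficients are constants, and the quadratic part of $g_\theta$ is $Q(R_\theta(xe_1+ye_2))$. If $Q=0$, then (7) and Lemma 3 give the claim at once.

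Otherwise let $\Phi(\theta)=Q(R_\theta e_1)$, which is the coefficient of $x^2$ in $g^0_\theta$. The quadratic part of $g_\theta$ has norm at most $C\max|\Phi|$. So (7) gives

$$\|g_\theta\|/\|g^0_\theta\|\le C/\omega(\theta) \tag{8}$$

outside the finitely many zeros of Φ. Since Φ has degree at most one in the angle $2\theta$, estimate (6) holds with exponent 1/2. By Lemma 3, the area removed is at most

$$C\tau^{1/2}\int_0^{2\pi}\omega^{-1/4}\,d\theta\le C\tau^{1/2}.$$

*Degree three.* The functions $g_\theta(x,y)$ arising from cubics form a finite-dimensional space. Those that are admissible for every θ form a closed cone in it.

Suppose a member of this cone has $g^0_\theta=0$ for all θ. For $-3\le x\le0$, the function $y\mapsto g_\theta(x,y)$ has a local minimum at $y=0$. It follows that $y^2$ divides $g_\theta$. Now $y$ is a constant multiple of $(R_\theta e_1^\perp)\cdot t_B$, so Lemma 4 with $m=1$ shows that $g_\theta=0$ for all θ. By compactness, every member of the cone satisfies

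$$\max_\theta\|g_\theta\|\le C\max_\theta\|g^0_\theta\|.$$

For a nonzero member, let Φ be the coefficient of $g^0_\theta$ that attains the maximum on the right. Then (8) holds again, and (6) holds with exponent 1/6. Split the angles into the set where $\omega\le\tau^2$ and the sets where $2^j\tau^2<\omega\le2^{j+1}\tau^2$. By Lemma 3, the area removed is at most

$$C(\tau^2)^{1/6}+C\tau^{1/2}\sum_{j\ge0}(2^j\tau^2)^{1/6-1/4}\le C\tau^{1/3}.$$

### 5.4 Higher degrees

Here a single angle suffices. Fix θ and write $g=g_\theta$. The *amoeba* of $g\ne0$ is the set of points $(\log|z_1|,\log|z_2|)$ for which $z_1,z_2$ are nonzero complex numbers with $g(z_1,z_2)=0$. Passare and Rullgård [11] proved that its area is at most $\pi^2$ times the area of the Newton polygon of $g$. In our case this is at most $\pi^2d^2/2$.

We claim that if $x,y\in[\tau',1]$ and $g(x,y)<0$, then $(\log x,\log y)$ lies in the amoeba. Suppose not. Then $g$ is strictly positive at $(-x,y)$, $(x,-y)$ and $(-x,-y)$. By the argument principle, the number of roots of $z\mapsto g(z,ye^{i\psi})$ in $|z|<x$ does not depend on ψ. But nonreal roots of a real polynomial come in pairs, so the signs at $z=\pm x$ make this number odd for $\psi=0$ and even for $\psi=\pi$. This is a contradiction.

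The amoebas of the cuts must therefore cover the square $[\log\tau',0]^2$. Hence

$$M_d(\tau)\ge\frac{2\log^2(1/\tau')}{\pi^2d^2},$$

which completes the proof of Theorem 2. □

## 6 Harder problems: solid shapes

In $\mathbb R^n$, the placement variables of a shape are the entries of $R\in SO(n)$ and of $t\in\mathbb R^n$. Penetration is defined with balls, and Definition 1 is unchanged.

One might expect degree four to suffice again, since it is enough to keep a vertex out of an ellipsoid. But solids can also meet edge to edge. The plane of contact then depends on both rotations, and this raises the threshold.

**Theorem 3** *Let $n\ge2$, and let $A$ and $B$ be fixed convex polytopes in $\mathbb R^n$ with nonempty interiors. If $d\ge2n$, then $M_d(\tau)=O(\log^n(1/\tau))$. If $d<2n$, then $M_d(\tau)=\Omega(\tau^{-\alpha})$ for some $\alpha>0$ depending only on $n$.*

### 6.1 Degree 2n is enough

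Choose points $a_0,\dots,a_n\in A$ and $b_0,\dots,b_n\in B$, and put

$$z_i=R_Aa_i+t_A-R_Bb_i-t_B,\qquad \Delta_i=(-1)^i\det(z_j:j\ne i).$$

Each $\Delta_i$ has degree at most $n$, and $\sum\Delta_iz_i=0$. For positive weights $\mu_i$, consider the inequality

$$n\sum_{i=0}^n(\Delta_i/\mu_i)^2-\Big(\sum_{i=0}^n\Delta_i/\mu_i\Big)^2\ge0. \tag{9}$$

By the Cauchy–Schwarz inequality, (9) can fail only if all $n+1$ numbers $\Delta_i$ are nonzero and of one sign. In that case the origin is interior to the simplex with vertices $z_i$, so the shapes overlap. Thus (9) is a cut of degree at most $2n$.

Conversely, suppose the simplex is nondegenerate and the origin has barycentric coordinates $\lambda_i>0$. These are proportional to the $\Delta_i$. Put $\beta=\sqrt{1+1/n}$. Since $n(n+1)\beta^2=(n+1)^2$, inequality (9) fails whenever $1\le\lambda_i/\mu_i<\beta$ for all $i$.

Take the weights to be powers of β. The largest $\lambda_i$ is at least $1/(n+1)$, so one weight has only $O(1)$ possible values. Hence $O(\log^n(1/\tau))$ cuts handle all cases in which every $\lambda_i\ge\tau/C$.

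It remains to show that a bounded number of choices of the points $a_i,b_i$ always provides such a simplex. By symmetry, suppose that $B$ contains a ball of radius τ centered in $A$. Let $B'$ consist of the points of $B$ at distance at least $\tau/2$ from its boundary. This polytope has a bounded number of vertices, and the placed set $A-B'$ contains the ball of radius $\tau/2$ about the origin. Let $H$ bound the number of hyperplanes spanned by the differences $a-b'$ of placed vertices of $A$ and $B'$.

Fix a set $U$ of $nH+1$ points in the unit ball, any $n+1$ of which are affinely independent. For large $C$, no hyperplane passes within $1/C$ of more than $n$ of them. So for some $u\in U$, the point $(\tau/2)R_Bu$ is at distance at least $\tau/C$ from all of the hyperplanes above.

This point lies in a nondegenerate simplex whose vertices are differences $a_i-b_i'$ of placed vertices. Its barycentric coordinates there are at least $\tau/C$. The reference points $b_i=b_i'+(\tau/2)u$ lie in $B$ and give the required simplex.

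### 6.2 Lower degrees are not enough

Let $d<2n$, and let $e_1,\dots,e_n$ now denote the standard basis. Choose faces of $A$ and $B$ of dimensions $\lfloor n/2\rfloor$ and $\lfloor(n-1)/2\rfloor$, which add up to $n-1$. Choose reference positions in which both faces have the origin in their relative interiors and span the spaces

$$V_A=\operatorname{span}\{e_i: i<n,\ i\text{ odd}\},\qquad V_B=\operatorname{span}\{e_i: i<n,\ i\text{ even}\}.$$

We work throughout with $t_A=0$. To each point $(R_A,R_B,a,b)$ of the connected analytic manifold $\mathcal Z=SO(n)^2\times V_A\times V_B$, associate the placement with $t_B=R_Aa-R_Bb$.

*On an open subset of $\mathcal Z$ the shapes touch without overlapping.* Take a unit vector in the relative interior of the normal cone of each face. Rotate $B$ so that these vectors are opposite and $R_AV_A+R_BV_B$ is the whole hyperplane orthogonal to them. For nearby rotations this sum is still a hyperplane, and its two unit normals still lie in the respective cones. When $a$ and $b$ are near the origin, the shapes share the point $R_Aa$ and are separated by this hyperplane. Fix a closed coordinate cube $\mathcal Q$ in this open set, using Cayley coordinates for the rotations.

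*A cut $f$ that vanishes on $\mathcal Q$ vanishes at every placement with $t_A=0$.* By analyticity, $f$ vanishes on all of $\mathcal Z$. Where $|t_B|$ is large the shapes are far apart, so these zeros are local minima and $\nabla_{t_B}f=0$. By analyticity again, this gradient vanishes on all of $\mathcal Z$. Hence, whenever $R_AV_A+R_BV_B$ is a hyperplane with normal ν, the polynomial $t_B\mapsto f$ is divisible by $(\nu\cdot t_B)^2$.

Let $G_A(\theta)$ rotate each plane $\operatorname{span}(e_i,e_{i+1})$ with odd $i<n$ through the angle θ. Let $G_B(\theta)$ do the same for even $i<n$. Their entries are affine in $(c,s)=(\cos\theta,\sin\theta)$. For fixed rotations $O_A$ and $O_B$, put $R_A=O_AG_A(\theta)$ and $R_B=O_BG_B(\theta)$. Then $R_AV_A+R_BV_B$ is spanned by the $n-1$ vectors

$$O_A(ce_i+se_{i+1})\ \ (i\text{ odd}),\qquad O_B(ce_i+se_{i+1})\ \ (i\text{ even}).$$

Their signed maximal minors form a normal vector $\nu(c,s)$, homogeneous of degree $n-1$. When $O_A=O_B=I$, two of the minors are $\pm c^{n-1}$ and $\pm s^{n-1}$, so ν has no zero in $\mathbb C^2\setminus\{0\}$. By compactness of the unit sphere of $\mathbb C^2$, this remains true for $O_A,O_B$ near $I$.

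Since $d<2(n-1)+2$, Lemma 4 shows that $f$ vanishes along each such curve of rotations, for all $t_B$. Taking $\theta=0$, we see that $f$ vanishes for an open set of rotations, and hence for all rotations.

*Each cut removes little.* Fix a norm on the restrictions to $t_A=0$ of polynomials of degree at most $d$. The previous step used only nonnegativity at non-overlapping placements with $t_A=0$, which is a closed condition. By compactness, every cut satisfies $\|f\|\le C\max_{\mathcal Q}f$.

Start from a placement in $\mathcal Q$. Let $o_A$ and $o_B$ be the placed centers of fixed inscribed balls of radius ρ, and push $B$ by $\lambda(o_A-o_B)$, where $0<\lambda\le1$. Before the push, the convex set $A-B$ contains the origin and the ball of radius ρ about $o_A-o_B$. After the push, it therefore contains the ball of radius $\lambda\rho$ about the origin. By Lemma 1(ii), taking $\lambda=C\tau$ gives penetration at least τ.

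Let $E\subset\mathcal Q$ be the set of points whose pushed placements are removed by $f$. The push has length $O(\tau)$, so on $E$ we have

$$0\le f\le C\tau\|f\|\le C\tau\max_{\mathcal Q}f.$$

After multiplication by a fixed positive denominator, $f$ becomes a polynomial $P$ on $\mathcal Q$, of degree at most some $m=m(n)$. The inequality of Brudnyi and Ganzburg [4] states that, for any subset $E$ of positive measure,

$$\max_{\mathcal Q}|P|\le\big(4\dim\mathcal Q\cdot\operatorname{vol}\mathcal Q/\operatorname{vol}E\big)^m\,\sup_E|P| .$$

If $E$ is nonempty then $P\neq0$, so $\operatorname{vol}E\le C\tau^{1/m}$. These sets must cover $\mathcal Q$, and Theorem 3 follows with $\alpha=1/m$. □

## 7 Discussion

Two observations explain the results:

- A constraint is efficient along a flat side only if it is long, thin and aligned with that side.
- Keeping it aligned while the parts turn has a definite cost in degree.

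In a quadratic constraint, the terms of second order in the translation cannot depend on the angle. Elongation then helps at a few orientations and hurts at the others, which is why nothing improves on circles by more than a constant factor. A cubic can follow the rotation up to an error of third order, and a quartic can follow it exactly.

Our lower bounds concern polynomial inequalities in the placement variables. They do not apply to models with separating lines, binary variables, or maxima and minima. Our upper bounds count constraints and iterations, not running time. Each subproblem is still nonconvex, and we have not tested whether the smaller number of cuts repays the 19 extra variables per shape in current solvers.

In three dimensions, Theorem 3 puts the threshold at degree six but does not give the exact exponents for degrees two to five. In particular, we do not know whether spheres are optimal among quadratic constraints, as circles are in the plane.

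## Appendix

### Proof of Lemma 1

(i) Suppose the disc of radius τ about a point $x\in A$ lies in $B$, and let $S$ be a triangle of $A$ containing $x$. Shrinking $S$ about $x$ by the factor $\tau/D$ shows that $S\cap B$ contains a disc of radius $r_0=\rho\tau/D$.

If $B$ has $m$ triangles, one of them meets this disc in a convex set of area at least $\pi r_0^2/m$ and perimeter at most $2\pi r_0$. The inradius of a planar convex set is at least its area divided by its perimeter. Here it is therefore at least $r_0/(2m)$.

(ii) Put $\lambda=\delta/(2D)\le1/2$. Shrink $S$ and $T$ about their incenters by the factor $1-\lambda$, obtaining $S'$ and $T'$. Every point of $S-T$ is within δ of $S'-T'$.

If the origin were not in $S'-T'$, some unit vector $e$ would satisfy $e\cdot z<0$ on $S'-T'$. Then $e\cdot z<\delta$ on $S-T$, contrary to the hypothesis. So $S'$ and $T'$ share a point. The ball of radius $\lambda\rho$ about that point lies in both $S$ and $T$. □

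### Proof of Lemma 2

Put $K_0=1/\sin\varphi$. A point of a triangle at distances $\delta_1,\delta_2$ from two side lines is within $K_0(\delta_1+\delta_2)$ of their common vertex.

Let $\ell_1,\dots,\ell_6$ be the signed distances to the six side lines, positive inward. The inradius solves the linear program of maximizing $r$ subject to $\ell_i(x)\ge r$. An optimal basis gives a center $x$ and three active constraints, say the first three. It also gives multipliers $\lambda_i\ge0$ with sum 1 such that

$$\lambda_1\ell_1+\lambda_2\ell_2+\lambda_3\ell_3\equiv r. \tag{10}$$

Two of the three sides belong to the same triangle. Say that sides 1 and 2 belong to $T$ and meet at the vertex $b$. Then $|x-b|\le2K_0r$.

If side 3 also belongs to $T$, then $r$ is the inradius of $T$. So $r\ge\rho$, and (b) holds with $K=D/\rho$.

Otherwise side 3 belongs to $S$, and evaluating (10) at $b$ gives $\ell_3(b)\ge r$. If the other two sides of $S$ also satisfy $\ell_i(b)\ge r$, then (a) holds. If not, one of them has $\ell_i(x)<(2K_0+1)r$. Since $\ell_3(x)=r$, the point $x$ is within $K_0(2K_0+2)r$ of a vertex of $S$, and (b) holds. □

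### Proof of Lemma 3

Normalize so that $\|g\|=1$, and write $\|g^0\|=\epsilon^2$ with $0<\epsilon\le1$. We must bound the measure by $C\sqrt{\tau'/\epsilon}$, so we may assume $\tau'\le\epsilon$. On $[-3,3]^2$, write

$$g(x,y)=g^0(x)+y\,g^1(x)+O(y^2).$$

For $-3\le x\le0$ we have $g(x,\pm\epsilon)\ge0$, and hence $|g^1(x)|\le C\epsilon$. Since $g^1$ has bounded degree, the same estimate holds on $[1,2]$. So at any $x\in[1,2]$ with $g(x,\tau')<0$, the polynomial $q=g^0/\epsilon^2$ satisfies

$$0\le q(x)\le C\tau'/\epsilon. \tag{11}$$

Now $q$ has norm 1 and degree at most three, and it is nonnegative on $[-3,3]$. It cannot have a triple zero in $[1,2]$, because it would change sign there. By compactness, $|q|+|q'|+|q''|\ge1/C$ on $[1,2]$, uniformly over all such $q$.

The points of $[1,2]$ satisfying (11) form a bounded number of intervals. On one of length $\lambda>0$, Markov's inequality for derivatives gives

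$$|q|+|q'|+|q''|\le C\tau'/(\epsilon\lambda^2).$$

Hence $\lambda\le C\sqrt{\tau'/\epsilon}$. □
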